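\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\J}{\mathcal J}
\newcommand{\bt}{\boldsymbol\theta}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}

\title{Global convergence of two-layer neural networks\\ to Schr\"odinger ground states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the constrained Wasserstein gradient flow that Dus and Ehrlacher introduced to compute ground states of Schr\"odinger operators with infinitely wide two-layer networks. We run it with exponential neurons that have trainable centers and positive output weights, and that act on finitely many Fourier modes of the input. If the potential is a combination of these modes, the network converges to the ground state from every normalized, compactly supported initial law of finite entropy. No convergence of the flow is assumed, and no noise or regularization is added. The rate is polynomial, with constants independent of the dimension. For a general bounded potential, the same holds up to an error that measures the part of the potential outside the chosen modes.

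The proof shows that the flow expands volume in parameter space at a rate given, up to controlled terms, by the variance of the energy. This argument also applies at finite width. For every potential in a ball of a spectral Barron space, stochastic gradient descent from a random initialization finds the ground state to accuracy $\epsilon$, with a width and a number of steps that are polynomial in $1/\epsilon$ and independent of the dimension.

For Coulomb fermions in a periodic box, the energy along the flow converges to an eigenvalue up to a cutoff error. This eigenvalue is the lowest one if the flow starts below the first excited level.
\end{abstract}

\section{Introduction}

This work asks whether gradient training of a two-layer neural network finds the ground state of a Schr\"odinger operator in high dimension. The model problem is
\begin{equation}\label{eq:neumann}
\left\{
\begin{aligned}
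-\Delta u^\star+Wu^\star&=\lambda_1u^\star&&\text{in }\Omega=[0,1]^d,\\
\partial_nu^\star&=0&&\text{on }\partial\Omega,
\end{aligned}
\right.
\end{equation}
where $\lambda_1$ is the lowest eigenvalue. Lu and Lu \cite{LuLu} proved that $u^\star$ lies in a spectral Barron space when $W$ does. They deduced error bounds, with dimension-independent rates, for a global minimizer of the empirical Rayleigh quotient over two-layer networks. Finding that minimizer is a nonconvex problem.

Dus and Ehrlacher \cite{DE} studied this optimization problem at infinite width. They represent the network by a probability measure on the parameter space, and construct a Wasserstein gradient flow of the energy in which a nonlocal Lagrange multiplier preserves the $L^2$ norm. Under a support condition on the initial measure, they prove that if the flow converges in $W_2$, then its limit represents an eigenfunction. They leave three questions open. Under which conditions does the training converge? When does it select the ground state? What can be proved for a stochastic algorithm at finite width? They also name the many-electron problem, with Coulomb singularities and antisymmetry, as the long-term goal.

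The same difficulties are present for convex losses. The global optimality theorems of Chizat and Bach \cite{CB} and their extensions \cite{Woj,PPP} are conditional on a convergence property of the trajectory. The rates obtained for shallow networks in \cite{CCCF} are local. The passage to polynomial width in \cite{GB} assumes that the mean-field loss decays faster than $t^{-2}$. For the stationary Schr\"odinger equation with a source term, feature learning at finite width has been analyzed for one or two neurons \cite{YLL}. An eigenvalue problem has a further obstacle: every excited state is a critical point, already at the level of functions.

We answer the three questions for a suitable choice of neuron. We keep the evolution equation of \cite{DE}, with its multiplier and with the flat metric on parameters. We replace the hat ridge functions of \cite{DE} by exponentials of trigonometric polynomials, so that the network is a positive mixture of Jastrow-type factors.

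Our first contribution, Theorem~\ref{th:flow}, is convergence to the ground state with a dimension-free polynomial rate. The initial law may be concentrated in an arbitrarily small ball, and its energy may be arbitrarily high.

Our second contribution, Theorem~\ref{th:sgd} and Corollary~\ref{cor:barron}, concerns stochastic gradient descent at finite width, with two sample points per step. It computes the ground state of any potential in a given Barron ball in $d\,\epsilon^{-C}$ operations. This accounts for the approximation, sampling and optimization errors together. Proposition~\ref{prop:linear} shows that no method with fixed features can match the width in Theorem~\ref{th:sgd}.

Our third contribution, Theorem~\ref{th:coulomb}, extends the analysis of the flow to antisymmetric wave functions and the Coulomb interaction in a periodic box.

All three rest on one identity. For our neurons $\Phi(\theta;x)$, the Hamiltonian acting on $x$ equals $-\Delta_\theta$ acting on the parameters, up to first-order terms in $\theta$. Moving the center accounts for the kinetic energy, and moving the inner weights accounts for the potential, as in the Feynman--Kac formula. It follows that the mean divergence of the velocity field is the energy variance $\|(H-\lambda)u\|^2$, up to terms controlled by the speed. Since the dissipation is finite, the parameters cannot travel far enough to sustain this expansion of volume. The variance must therefore become small, and a positive function of small variance is close to the ground state.

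Differentiating the entropy along the gradient flow of another functional is an established device, known as flow interchange \cite{MMS}. The closest uses we know are by Chewi et al.\ \cite{LAWGD}, for a sampling flow whose kernel is built from a diffusion generator, and by Lin and Rigollet \cite{LR}, for spectrally nonnegative interaction energies on compact manifolds. Our finite-width argument is a pathwise relative of the joint-entropy method of \cite{BBG} for Stein variational gradient descent. See also \cite{Thermo} for a thermodynamic approach to the training of deep networks. The ingredients specific to this paper are the identity above and the control of its first-order terms, in whose presence the entropy need not be monotone.

Section~\ref{sec:prelim} defines the network and the flow, and Section~\ref{sec:main} states the results. Existence is proved in Section~\ref{sec:existence} and convergence in Section~\ref{sec:convergence}. Section~\ref{sec:sgd} treats the stochastic algorithm.

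\medskip
\noindent\underline{\textbf{Notation:}} Unless stated otherwise, $C\ge1$ denotes a constant that depends only on the bounds $M$ and $E$ introduced below. In particular, it does not depend on $d$, $n$, $\kappa$, $B$ or $\delta$. Tensors are measured in the Hilbert--Schmidt norm.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Problem setting}

Let $\T=\R^d/2\Z^d$ carry its uniform probability measure. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2(\T)$. For a bounded Borel potential $W$, let $H=-\Delta+W$, with domain $H^2(\T)$. Let $\lambda_1<\lambda_2$ be its two lowest eigenvalues and $u^\star>0$ its normalized ground state. For $u\in H^2(\T)$ with $\|u\|=1$, set
\[
\lambda(u)=\langle u,Hu\rangle,\qquad r(u)=(H-\lambda(u))u,\qquad
\Err(u)=\lambda(u)-\lambda_1+\|u-u^\star\|_{H^1}^2 .
\]

Problem \eqref{eq:neumann} is a special case. Extend $W$ from $\Omega$ to $\T$ evenly in each variable. By uniqueness, $u^\star$ is even in each variable, so its restriction is the normalized Neumann ground state. Moreover, $\|u-u^\star\|^2_{H^1(\T)}$ is the average of $\|u\circ S-u^\star\|^2_{H^1(\Omega)}$ over the $2^d$ coordinate sign changes $S$. A random reflection thus turns an approximation on $\T$ into one on $\Omega$ with the same mean square error. From now on we work on $\T$.

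\subsection{Neurons}

The \emph{input layer} is a list of frequencies $k_1,\dots,k_n\in\pi\Z^d$, with repetitions allowed. Set $\kappa=\max(1,|k_1|,\dots,|k_n|)$ and
\[
z(x)=\frac1n\bigl(\cos(k_j\cdot x),\,\sin(k_j\cdot x)\bigr)_{1\le j\le n}\in(\R^2)^n .
\]
A neuron has parameters $\theta=(a,w,y)\in\Theta:=\R\times(\R^2)^n\times\T$, and $\Theta$ carries the flat metric. Define
\begin{equation}\label{eq:neuron}
\Phi(\theta;x)=\alpha(a)\,\varphi_{w,y}(x),\qquad
\varphi_{w,y}(x)=\exp\bigl(w\cdot z(x-y)-b(w)\bigr),
\end{equation}
where
\[
\alpha(a)=\log(1+e^a),\qquad b(w)=\frac2n\sum_{j=1}^n\sqrt{1+|w_j|^2}.
\]
Since $w\cdot z(x-y)$ is a linear function of $z(x)$, an average of such neurons is a two-layer network with exponential activation and input $z(x)$. The bias $b(w)$ keeps $\varphi_{w,y}$ bounded.

Let $g(\theta)=(2\pi)^{-n-1/2}e^{-(a^2+|w|^2)/2}$. This is the probability density on $\Theta$ under which $(a,w)$ is standard Gaussian and $y$ is uniform.

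\subsection{Infinite width two-layer neural networks}

For a compactly supported probability measure $\mu$ on $\Theta$, set
\[
u_\mu=\int\Phi(\theta;\cdot)\,d\mu(\theta),\qquad
A(\mu)=\Bigl(\int(a^2+|w|^2)\,d\mu\Bigr)^{1/2}.
\]
The first variations of $\frac12\langle u_\mu,Hu_\mu\rangle$ and of $\frac12\|u_\mu\|^2$ are
\[
V_\mu(\theta)=\langle Hu_\mu,\Phi(\theta;\cdot)\rangle,\qquad
Q_\mu(\theta)=\langle u_\mu,\Phi(\theta;\cdot)\rangle .
\]
The constrained gradient flow of \cite{DE} is
\begin{equation}\label{eq:flow}
\partial_t\mu_t=\operatorname{div}\bigl(\mu_t\nabla V^C_{\mu_t}\bigr),\qquad
V^C_\mu=V_\mu-\sigma_\mu Q_\mu,\qquad
\sigma_\mu=\frac{\int\nabla V_\mu\cdot\nabla Q_\mu\,d\mu}{\int|\nabla Q_\mu|^2\,d\mu}.
\end{equation}
We write $u_t=u_{\mu_t}$ and $D(t)=\int|\nabla V^C_{\mu_t}|^2d\mu_t$.

\begin{definition}
A probability measure $\mu_0$ is \emph{admissible} if it has compact support, $\|u_{\mu_0}\|=1$, and it has a density $f_0$ with $\KL(\mu_0):=\int f_0\log(f_0/g)<\infty$. We then set
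\[
T_0=n^2+A(\mu_0)^2+\KL(\mu_0).
\]
\end{definition}

Any bounded, compactly supported probability density becomes admissible after a translation in $a$.

\subsection{Potentials and Barron spaces}

\begin{hypothesis}\label{hyp}
There are $M,B\ge1$ and $\delta\in[0,1/8]$ such that $|W|\le M$ and
\begin{equation}\label{eq:split}
\begin{gathered}
W=W_0+R,\qquad W_0(x)=c_0+\sum_{j=1}^nc_j\cos(k_j\cdot x+\vartheta_j),\qquad\sum_{j=0}^n|c_j|\le B,\\
\|Ru\|\le\delta\,\|(1-\Delta)u\|\quad\text{for all }u\in H^2(\T).
\end{gathered}
\end{equation}
\end{hypothesis}

The decomposition is used only in the analysis. A trigonometric polynomial whose frequencies belong to the input layer satisfies it with $\delta=0$. For instance, the benchmark $W=100\cos(2\pi x_1)$ of \cite{DE} needs only $n=1$. Every bounded $W$ satisfies it with $\delta$ arbitrarily small once the input layer is large enough. Indeed, the Fej\'er means of $W$ converge in $L^p$ for all $p<\infty$, and $\|Ru\|\le C(d,p)\|R\|_{L^p}\|(1-\Delta)u\|$ for large $p$, by Sobolev embedding.

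For $s>0$ and $W=\sum_{\nu\in\mathbb N^d}\hat W(\nu)\prod_i\cos(\pi\nu_ix_i)$, the spectral Barron norm, in the normalization of \cite{LuLu}, is
\[
\|W\|_{\mathcal B^s}=\sum_{\nu}(1+\pi^s|\nu|_1^s)\,|\hat W(\nu)| .
\]

\section{Main theoretical results}\label{sec:main}

\subsection{Existence and convergence of the constrained gradient curve}

\begin{proposition}[Existence]\label{prop:existence}
Let $\mu_0$ be compactly supported, with $\|u_{\mu_0}\|=1$. Equation \eqref{eq:flow} has a unique global solution with locally bounded supports of the form $\mu_t=(\chi_t)_\#\mu_0$, where $\chi_t$ is the flow of $-\nabla V^C_{\mu_t}$. Each $\chi_t$ is a diffeomorphism of $\Theta$, and
\begin{equation}\label{eq:dissipation}
\|u_t\|=1,\qquad\frac{d}{dt}\lambda(u_t)=-2D(t),\qquad A(\mu_t)\le A(\mu_0)+\int_0^t\sqrt{D}.
\end{equation}
\end{proposition}

\begin{theorem}[Convergence to the ground state]\label{th:flow}
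Assume Hypothesis~\ref{hyp}, and let $\mu_0$ be admissible with $\lambda(u_{\mu_0})\le E$. There is a constant $C$, depending only on $M$ and $E$, such that
\[
\Err(u_t)\le C\Bigl(\delta^2+\bigl(T_0/t\bigr)^{1/(CB)}\Bigr)\qquad\text{for all }t\ge T_0 .
\]
In particular, if $\delta=0$, then $u_t\to u^\star$ in $H^1$ for every admissible $\mu_0$.
\end{theorem}

The theorem neither assumes nor asserts that the measures $\mu_t$ converge.

\begin{remark}
Neither the entropy condition nor the positivity of $\alpha$ can simply be dropped. Take $n=1$ and $k_1=\pi e_1$. A Dirac mass remains a Dirac mass, and no single neuron is an eigenfunction for $W=\cos(\pi x_1)$. If instead $W=0$ and $\alpha(a)=a$, the flow preserves invariance under $(a,w,y)\mapsto(-a,w,y+e_1)$. An initial law with this symmetry gives $u_t\perp u^\star$ for all $t$.
\end{remark}

\subsection{Stochastic gradient descent at finite width}

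For $\bt=(\theta_1,\dots,\theta_m)\in\Theta^m$, let $u_{\bt}=\frac1m\sum_i\Phi(\theta_i;\cdot)$. To have unbiased stochastic gradients, we replace the constraint by a quartic term, following the unconstrained variational principles of Auchmuty \cite{Auch}. With $\Lambda=M+1$, set
\[
\J(u)=\tfrac12\langle u,(H-\Lambda)u\rangle+\tfrac14\|u\|^4 .
\]
The minimizers of $\J$ are exactly $\pm\sqrt{\Lambda-\lambda_1}\,u^\star$. For independent uniform points $x,x'\in\T$, an unbiased estimate of $J(\bt):=\J(u_{\bt})$ is
\[
\hat J(\bt;x,x')=\tfrac12|\nabla u_{\bt}(x)|^2+\tfrac12(W(x)-\Lambda)\,u_{\bt}(x)^2+\tfrac14u_{\bt}(x)^2u_{\bt}(x')^2 .
\]
Draw $\bt^0$ with density $g^{\otimes m}$. With fresh uniform points at each step, iterate
\begin{equation}\label{eq:sgd}
\bt^{l+1}=\bt^l-hm\,\nabla_{\bt}\hat J(\bt^l;x_l,x_l').
\end{equation}
One step uses one value of $W$ and $O(mnd)$ operations, counting elementary functions at unit cost.

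\begin{theorem}[Finite width and discrete time]\label{th:sgd}
Assume Hypothesis~\ref{hyp}. There is a constant $C$, depending only on $M$, with the following property. Let $T\ge n^2$ and $m\ge C\kappa^4T$ be integers, and set $h=m^{-18}$ and $K=T/h$. Then, with probability at least $1-Cm^{-1/2}$,
\[
\Err\bigl(u_{\bt^K}/\|u_{\bt^K}\|\bigr)\le C\Bigl(\delta^2+\bigl(n^2/T\bigr)^{1/(CB)}\Bigr).
\]
\end{theorem}

We have not tried to optimize the exponent $18$.

\begin{corollary}[No curse of dimensionality on Barron balls]\label{cor:barron}
Let $s>0$, $M\ge1$, $\|W\|_{\mathcal B^s}\le M$ and $0<\epsilon\le1/2$. Draw the input layer from the cosine coefficients of $W$ as described in Section~\ref{sec:barronproof}. With probability at least $1-\epsilon$, iteration \eqref{eq:sgd} reaches $\Err\le\epsilon$ with $n$, $m$ and $K$ all at most $\epsilon^{-C}$, where $C$ depends only on $M$ and $s$. The training thus takes $\epsilon^{-C}$ evaluations of $W$ and $d\,\epsilon^{-C}$ operations.
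\end{corollary}

The input layer only has to contain the relevant frequencies, so one network can serve a whole class of potentials. For example, take $k_j=\pi e_j$ for $1\le j\le d$, and consider
\[
W_S(x)=-\frac1p\sum_{i\in S}\cos(\pi x_i),\qquad S\subset\{1,\dots,d\},\quad|S|=p .
\]
Here $M=B=1$ and $\delta=0$. Theorem~\ref{th:sgd} gives accuracy $\epsilon$ at width $d^2\epsilon^{-C}$, with a universal $C$ and an initialization that does not depend on $S$. This is only possible because the features move.

\begin{proposition}[Lower bound for fixed features]\label{prop:linear}
For every $p$ there is $\epsilon_p>0$ such that, for all $d\ge p$, a linear subspace of $L^2(\T)$ at distance at most $\epsilon_p$ from the ground state of every $W_S$ has dimension at least $\frac34\binom dp$.
\end{proposition}

\subsection{Coulomb interaction and antisymmetry}\label{sec:coulomb}

Let $d=3N$ and $x=(x_1,\dots,x_N)$. Let $U(x)=\frac\pi2\sum_{k\in\pi\Z^3\setminus\{0\}}|k|^{-2}\cos(k\cdot x)$ be the periodic Coulomb kernel. For finitely many nuclei with positions $X_l$ and charges $Z_l$, set
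\[
W(x)=\sum_{i<j}U(x_i-x_j)-\sum_{i,l}Z_l\,U(x_i-X_l).
\]
Let $\Pi$ be the orthogonal projection onto functions that are antisymmetric under the exchange of electrons of equal spin. Here $\lambda_1<\lambda_2$ denote the two lowest distinct eigenvalues of the restriction $H_\Pi$ of $H$ to the range of $\Pi$.

Given a cutoff $F$, let $W_0$ be obtained from $W$ by keeping the modes $|k|\le F$ of $U$. Take any input layer that contains the frequencies of $W_0$, and use the neurons $\Phi=a\,\Pi\varphi_{w,y}$. The flow \eqref{eq:flow} is driven by the exact, singular potential $W$.

\begin{theorem}[Coulomb fermions]\label{th:coulomb}
In this setting Proposition~\ref{prop:existence} remains valid. Given $E$, there is a constant $C$, depending only on $N$, the nuclei, the spins and $E$, such that the following holds for all $F\ge C$ and all admissible $\mu_0$ with $\lambda(u_{\mu_0})\le E$.
\begin{itemize}
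\item[(i)] The energy $\lambda(u_t)$ converges, and its limit is within $CF^{-1/2}$ of an eigenvalue of $H_\Pi$.
\item[(ii)] If $E<\lambda_2$, then $\lambda(u_t)-\lambda_1\le C\bigl(F^{-1}+(T_0/t)^{1/(CF)}\bigr)$ for all $t\ge T_0$.
\end{itemize}
\end{theorem}

Initial laws as in (ii) exist whenever $\lambda_1<E<\lambda_2$ and the input layer contains $\pi e_1,\dots,\pi e_d$. Indeed, differentiating $e^{w\cdot z}$ at $w=0$ shows that the span of the $\varphi_{w,y}$ is then dense in $H^1(\T)$. It suffices to mollify a suitable atomic measure and to rescale $a$.

\section{Proof of the existence of the constrained gradient curve}\label{sec:existence}

\subsection{A common setting}\label{sec:common}

In this section and in Sections~\ref{sec:identity} and~\ref{sec:volume}, we treat Theorems~\ref{th:flow} and~\ref{th:coulomb} together. We write $\Phi=\alpha(a)\Pi\varphi_{w,y}$, where $\Pi$ is the identity or the antisymmetrizer, and $\alpha(a)$ is $\log(1+e^a)$ or $a$. Both choices satisfy
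\begin{equation}\label{eq:alpha}
\alpha'>0,\qquad|\alpha''|\le\alpha',\qquad|\alpha|\le(2+|a|)\,\alpha' .
\end{equation}
For the first one, this follows from $\alpha''=\alpha'(1-\alpha')$ and $\alpha'=1-e^{-\alpha}\ge\alpha/(1+\alpha)$.

About the potential we use only \eqref{eq:split}, the fact that $\Pi$ commutes with $\Delta$, $W$ and $W_0$, and the bound
\begin{equation}\label{eq:kato}
\|Wu\|\le\tfrac12\|\Delta u\|+M\|u\| .
\end{equation}
These hold under Hypothesis~\ref{hyp} when $\Pi$ is the identity. In the Coulomb case, the three-dimensional embedding $H^2\subset L^\infty$, applied in the variable $x_i$, gives
\[
\|f(x_i-x_j)u\|+\|f(x_i-X_l)u\|\le C\|f\|_{L^2}\|(1-\Delta)u\| .
\]
Since $\sum_{|k|>F}|k|^{-4}\le C/F$ and $\sum_{0<|k|\le F}|k|^{-2}\le CF$, we obtain \eqref{eq:split} with
\begin{equation}\label{eq:coulombconstants}
\delta=CF^{-1/2},\qquad B=CF,
\end{equation}
where $C$ depends on $N$ and on the charges. Applying this with one fixed large cutoff gives \eqref{eq:kato}, with $M$ independent of $F$.

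By \eqref{eq:kato} and the operator monotonicity of the square root, $|W|\le-\Delta/\sqrt2+\sqrt2M$ as quadratic forms. Also $\|\Delta u\|\le2\|Hu\|+2M\|u\|$. Hence, if $\|u\|=1$ and $\lambda(u)\le E$,
\begin{equation}\label{eq:apriori}
|\lambda(u)|+\|\nabla u\|^2\le C,\qquad\|(1-\Delta)u\|\le2\|r(u)\|+C .
\end{equation}

\begin{lemma}[Bounds on the neurons]\label{lem:bounds}
For every $i\ge0$ there is a universal constant $C_i$ such that
\[
|\nabla^i_{(\theta,x)}\Phi(\theta;x)|\le C_i\,\kappa^i\,(1+|a|).
\]
\end{lemma}

\begin{proof}
Let $f=w\cdot z(x-y)-b(w)$. We have $|w\cdot z|\le b/2$, so $f\le-b/2\le-1$. The function $f$ is a sum of $n$ terms, and for $i\ge1$ the derivative of order $i$ of the $j$-th term is at most $C_i\kappa^i\sqrt{1+|w_j|^2}/n$. Thus $|\nabla^if|\le C_i\kappa^ib$. The chain rule gives $|\nabla^ie^f|\le C_i\kappa^ib^ie^{-b/2}$, which is bounded by a multiple of $\kappa^i$. Finally, $|\alpha(a)|\le1+|a|$, all derivatives of $\alpha$ are bounded, and $\Pi$ is an average of signed permutations of the variables.
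\end{proof}

\subsection{Construction of the flow}

\begin{proof}[Proof of Proposition~\ref{prop:existence}]
We adapt the characteristic construction of \cite{DE}. Since $Q_\mu=(\alpha/\alpha')\,\partial_aQ_\mu$, \eqref{eq:alpha} gives
\begin{equation}\label{eq:nondeg}
\|u_\mu\|^2=\int Q_\mu\,d\mu\le(2+A(\mu))\,\|\nabla Q_\mu\|_{L^2(\mu)} .
\end{equation}
So $\sigma_\mu$ is defined whenever $u_\mu\ne0$.

For $X$ in the Banach space $C(\operatorname{Supp}\mu_0;\R^{1+2n+d})$, let $\mu_X=(\mathrm{id}+X)_\#\mu_0$. By Lemma~\ref{lem:bounds} and \eqref{eq:nondeg}, the map $X\mapsto-\nabla V^C_{\mu_X}\circ(\mathrm{id}+X)$ is bounded and Lipschitz on bounded sets on which $\|u_{\mu_X}\|\ge1/2$. The Cauchy--Lipschitz theorem gives a unique local solution starting from $X=0$. The definition of $\sigma_\mu$ means that $\int\nabla Q_\mu\cdot\nabla V^C_\mu\,d\mu=0$. Therefore
\[
\frac12\frac d{dt}\|u_t\|^2=0,\qquad
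\frac12\frac d{dt}\lambda(u_t)=-\int\nabla V_{\mu_t}\cdot\nabla V^C_{\mu_t}\,d\mu_t=-D(t).
\]
The last part of \eqref{eq:dissipation} is Minkowski's inequality along characteristics.

Since $\lambda(u_t)\ge\lambda_1$, the integral of $D$ is bounded, so $A(\mu_t)$ is bounded on bounded time intervals. Writing $V_\mu=\langle u_\mu,H\Phi\rangle$, we see that $|\nabla V_{\mu_t}|+|\nabla Q_{\mu_t}|$ is at most a fixed multiple of $1+|a|$. By \eqref{eq:nondeg}, $\sigma_{\mu_t}$ is then bounded on bounded time intervals. On such intervals the velocity field has linear growth, so Gr\"onwall's lemma bounds $X$ and the solution is global. The field is smooth in $\theta$, and its derivatives are continuous in $t$. Its flow therefore consists of diffeomorphisms of $\Theta$.
\end{proof}

\section{Proof of convergence}\label{sec:convergence}

\subsection{The Hamiltonian as a Laplacian in parameter space}\label{sec:identity}

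\begin{lemma}[Intertwining identity]\label{lem:identity}
For every $\xi\in\R$ there is a vector field $Y_\xi$ on $\Theta$, independent of $x$, such that
\begin{equation}\label{eq:identity}
-\Delta_\theta\Phi=(-\Delta_x+W_0-\xi)\Phi-Y_\xi\cdot\nabla_\theta\Phi
\end{equation}
and $|Y_\xi|\le C(B+|\xi|)(n+|a|)$, with a universal constant $C$.
\end{lemma}

\begin{proof}
Since $\Pi$ commutes with $-\Delta_x+W_0$, we may assume that $\Pi$ is the identity. Write $\varphi=\varphi_{w,y}$ and $z=z(x-y)$. Clearly $\Delta_y\varphi=\Delta_x\varphi$. Next, $\nabla_w\varphi=(z-\nabla b)\varphi$. Because $|z|^2=1/n$ is constant,
\[
\Delta_w\varphi=\bigl(|z-\nabla b|^2-\Delta b\bigr)\varphi
=\Bigl(\frac1n-|\nabla b|^2-\Delta b\Bigr)\varphi-2\nabla b\cdot\nabla_w\varphi .
\]
Define $q(y)\in(\R^2)^n$ by
\[
q_j(y)=nc_j\bigl(\cos(k_j\cdot y+\vartheta_j),\,-\sin(k_j\cdot y+\vartheta_j)\bigr).
\]
The addition formula for the cosine gives $W_0(x)=c_0+q(y)\cdot z(x-y)$. Hence
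\[
W_0\varphi=(c_0+q\cdot\nabla b)\varphi+q\cdot\nabla_w\varphi .
\]
Set $\zeta=c_0+q\cdot\nabla b+\frac1n-|\nabla b|^2-\Delta b$. Adding these identities, we get
\[
\Delta_\theta\Phi+(-\Delta_x+W_0-\xi)\Phi
=\bigl(\alpha''+(\zeta-\xi)\alpha\bigr)\varphi+(q-2\nabla b)\cdot\nabla_w\Phi .
\]
As $\partial_a\Phi=\alpha'\varphi$, this is \eqref{eq:identity} with
\[
Y_\xi=\Bigl(\frac{\alpha''+(\zeta-\xi)\alpha}{\alpha'},\ q-2\nabla b,\ 0\Bigr).
\]
We have $|\nabla_{w_j}b|\le2/n$ and $0\le\Delta b\le4$. Thus $|\nabla b|\le2$ and $|\zeta|\le2B+8$. Since also $|q|\le nB$, the bound on $Y_\xi$ follows from \eqref{eq:alpha}.
\end{proof}

We use the lemma in the following form. Let $G\in L^2(\T)$, let $V(\theta)=\langle G,\Phi(\theta;\cdot)\rangle$, and let $\mu$ be a compactly supported probability measure. Pairing \eqref{eq:identity} with $G$, integrating against $\mu$ and applying the Cauchy--Schwarz inequality, we obtain
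\begin{equation}\label{eq:divergence}
-\int\Delta V\,d\mu\ \ge\ \langle G,(H-R-\xi)u_\mu\rangle-C(B+|\xi|)\,(n+A(\mu))\,\|\nabla V\|_{L^2(\mu)} .
\end{equation}

\subsection{Expansion of volume}\label{sec:volume}

\begin{proposition}[Integrated variance estimate]\label{prop:variance}
Let $\mu_0$ be admissible with $\lambda(u_{\mu_0})\le E$, and set $L(t)=\sqrt{T_0}+\int_0^t\sqrt D$. Then, for all $t\ge0$,
\[
\int_0^t\|r(u_s)\|^2\,ds\le C\delta^2t+CB\,L(t)^2 .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:dissipation} and the definition of $T_0$, each of $n$, $A(\mu_t)$ and $\KL(\mu_0)^{1/2}$ is at most $L(t)$.

\medskip\noindent\emph{Step 1: upper bound on the expansion.}
Jensen's inequality and a change of variables give
\[
\int\log\frac{g(\chi_t)\det\nabla\chi_t}{f_0}\,d\mu_0\le\log\int_\Theta g(\chi_t)\det\nabla\chi_t=0 .
\]
Hence $\int\log\det\nabla\chi_t\,d\mu_0\le\KL(\mu_0)+\frac12A(\mu_t)^2$. By Liouville's formula, this yields
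\begin{equation}\label{eq:upper}
-\int_0^t\!\!\int\Delta V^C_{\mu_s}\,d\mu_s\,ds\le\frac32L(t)^2 .
\end{equation}

\noindent\emph{Step 2: lower bound on the expansion.}
Fix $s$, and write $u=u_s$, $r=r(u)$ and $\sigma=\sigma_{\mu_s}$. We apply \eqref{eq:divergence} with
\[
G=(H-\sigma)u,\qquad\xi=\langle u,(H-R)u\rangle=\|\nabla u\|^2+\langle u,W_0u\rangle .
\]
Then $V=V^C_{\mu_s}$, and $|\xi|\le CB$ by \eqref{eq:apriori}. With this choice of $\xi$, the vector $(H-R-\xi)u$ is orthogonal to $u$. Since $G-r$ is a multiple of $u$ and $r\perp u$, the multiplier drops out:
\[
\langle G,(H-R-\xi)u\rangle=\langle r,(H-R-\xi)u\rangle=\|r\|^2-\langle r,Ru\rangle .
\]
By \eqref{eq:split}, \eqref{eq:apriori} and $\delta\le1/8$,
\[
|\langle r,Ru\rangle|\le\delta\|r\|(2\|r\|+C)\le\tfrac12\|r\|^2+C\delta^2 .
\]
As $L'=\sqrt D$, we have shown that
\[
-\int\Delta V^C_{\mu_s}\,d\mu_s\ge\tfrac12\|r(u_s)\|^2-C\delta^2-CB\,L(s)L'(s).
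\]
Integrating in $s$ and using \eqref{eq:upper} concludes the proof.
\end{proof}

Finite dissipation gives $L(t)^2=o(t)$, but no rate. The next lemma obtains one by using that a small excess energy leaves little dissipation, which in turn slows the growth of $L$.

\begin{lemma}[Decay lemma]\label{lem:ode}
Let $e$ and $L$ be Lipschitz functions on $[0,T]$, with $e(0)\ge0$, $L(0)>0$, $L'\ge0$ and $e'=-(L')^2$. Assume that, for some $\Gamma\ge1$ and $\eta\ge0$,
\[
t\,e(t)\le\Gamma L(t)^2+\eta t\qquad\text{for all }t\in[0,T].
\]
Then $e(t)\le\eta+(1+e(0))\,(L(0)^2/t)^{\beta}$ on $(0,T]$, with $\beta=1/(8\Gamma)$.
\end{lemma}

\begin{proof}
Let $t_0=L(0)^2$. For $t\le t_0$ the claim follows from $e(t)\le e(0)$. For $t\ge t_0$, consider
\[
P(t)=t^\beta\Bigl(e(t)-\eta+\frac{L(t)^2}{2t}\Bigr).
\]
Using the assumption and $-(L')^2+LL'/t\le L^2/(4t^2)$, we find almost everywhere
\begin{align*}
P'&=t^\beta\Bigl(\frac{\beta(e-\eta)}t-(L')^2+\frac{LL'}t-\frac{(1-\beta)L^2}{2t^2}\Bigr)\\
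&\le t^{\beta-2}L^2\Bigl(\frac18+\frac14-\frac12+\frac1{16}\Bigr)\le0 .
\end{align*}
By the Cauchy--Schwarz inequality, $L(t_0)^2\le2t_0+2t_0(e(0)-e(t_0))$. Hence $P(t_0)\le t_0^\beta(1+e(0))$, and the claim follows from $t^\beta(e(t)-\eta)\le P(t)\le P(t_0)$.
\end{proof}

\subsection{Exclusion of excited states}

We recall that $\T$ satisfies, in every dimension, the inequalities
\[
\Var(f)\le\|\nabla f\|^2,\qquad\int v^2\log v^2\le\|\nabla v\|^2\quad\text{if }\|v\|=1 .
\]
The sharp constants are $1/\pi^2$ and $2/\pi^2$; see \cite{Weissler} for the circle and \cite{Gross75} for tensorization. By Jensen's inequality, the second one implies, for bounded $f$,
\begin{equation}\label{eq:lsi}
\int fv^2\le\|\nabla v\|^2+\|v\|^2\log\int e^f .
\end{equation}

A dimension-free bound on the spectral gap is known, in greater generality, from work of Gross \cite{Gross25} building on Aida \cite{Aida}. We include a proof in our setting because we also need a lower bound on overlaps with $u^\star$.

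\begin{lemma}[Variance controls the error of positive functions]\label{lem:positive}
Let $|W|\le M$, and let $u\in H^2(\T)$ satisfy $u\ge0$, $\|u\|=1$ and $\lambda(u)\le E$. Then
\[
\lambda(u)-\lambda_1\le C\|r(u)\|^2,\qquad\Err(u)\le C(\lambda(u)-\lambda_1),
\]
where $C$ depends only on $M$ and $E$.
\end{lemma}

\begin{proof}
We may assume $E\ge M$. Set $E'=E+M+2$, and let $\mathcal S$ be the set of $v\in H^1(\T)$ with $\|v\|=1$ and $\|\nabla v\|^2\le E'-1$. Since $|\lambda_1|\le M$, it contains $u$ and $u^\star$. Taking $f=\mathbf 1_O\log(1/|O|)$ in \eqref{eq:lsi}, we get
\begin{equation}\label{eq:ui}
|O|\ge\exp\Bigl(-E'\Big/\!\int_Ov^2\Bigr)\qquad\text{for }v\in\mathcal S\text{ and measurable }O\text{ with }\int_Ov^2>0 .
\end{equation}
In particular, $|\{|v|\ge1/2\}|\ge p_0:=e^{-2E'}$ for all $v\in\mathcal S$. We shall also use the elementary bound
\begin{equation}\label{eq:twosets}
\Var(f)\ge|O|\,|O'|\,\ell^2\qquad\text{if }\inf_Of-\sup_{O'}f\ge\ell>0 .
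\end{equation}

\noindent\emph{Step 1: overlaps.}
By elliptic regularity and Harnack's inequality, $u^\star$ is $C^1$ and strictly positive. Let $f=\log u^\star$. Dividing the eigenvalue equation by $u^\star$ and integrating gives $\|\nabla f\|^2=\int W-\lambda_1\le2M$. Since $f\ge-1$ on a set of measure at least $p_0$, the Poincar\'e inequality and \eqref{eq:twosets} give
\begin{equation}\label{eq:tail}
|\{f\le-\ell\}|\le\frac{2M}{p_0(\ell-1)^2}\qquad\text{for }\ell>1 .
\end{equation}
Choose $\ell_0$ for which the right side equals $p_0/2$. Then
\begin{equation}\label{eq:overlap}
\langle|v|,u^\star\rangle\ge\omega:=\tfrac14p_0e^{-\ell_0}\qquad\text{for all }v\in\mathcal S .
\end{equation}

\noindent\emph{Step 2: the spectral gap.}
Suppose that $\lambda_2-\lambda_1\le1$, and let $v$ be a normalized eigenfunction for $\lambda_2$. Then $v\in\mathcal S$. The quotient $\psi=v/u^\star$ satisfies
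\[
\lambda_2-\lambda_1=\int|\nabla\psi|^2(u^\star)^2 .
\]
Since $v\perp u^\star$, \eqref{eq:overlap} gives $\int v_\pm u^\star\ge\omega/2$. The complement of $O_\pm=\{\pm\psi\ge\omega/4\}$ contributes at most $\omega/4$ to this integral. By the Cauchy--Schwarz inequality, $\int_{O_\pm}(u^\star)^2\ge\omega^2/16$. So $|O_\pm|\ge p_1:=\exp(-16E'/\omega^2)$, by \eqref{eq:ui}.

Let $\bar\psi$ be the truncation of $\psi$ to $[-1,1]$, and let $\phi=\min(1,(2+f/\ell)_+)$. Thus $\phi=1$ where $f\ge-\ell$, and $\phi=0$ where $f\le-2\ell$. If $\ell$ is so large that the right side of \eqref{eq:tail} is at most $p_1/2$, then \eqref{eq:twosets} and the Poincar\'e inequality give
\[
\Bigl(\frac{p_1\omega}4\Bigr)^2\le\Var(\phi\bar\psi)\le\|\nabla(\phi\bar\psi)\|^2\le2e^{4\ell}(\lambda_2-\lambda_1)+\frac{4M}{\ell^2}.
\]
Increase $\ell$ until the last term is at most half the left side. In all cases we conclude that $\lambda_2-\lambda_1\ge\gamma$, for some $\gamma=\gamma(M,E)>0$.

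\medskip\noindent\emph{Step 3: conclusion.}
Write $\lambda=\lambda(u)$ and $r=r(u)$. From $(H-\lambda_1)(H-\lambda_2)\ge0$ we get Temple's inequality
\begin{equation}\label{eq:temple}
\|r\|^2\ge(\lambda-\lambda_1)(\lambda_2-\lambda).
\end{equation}
This proves the first claim if $\lambda-\lambda_1\le\gamma/2$. Otherwise we use positivity. By \eqref{eq:overlap},
\[
\|r\|\ge|\langle r,u^\star\rangle|=(\lambda-\lambda_1)\langle u,u^\star\rangle\ge\omega(\lambda-\lambda_1),
\]
so that $\|r\|^2\ge\frac12\omega^2\gamma(\lambda-\lambda_1)$.

For the second claim, $\langle u,u^\star\rangle\ge0$ implies $\lambda-\lambda_1\ge\gamma(1-\langle u,u^\star\rangle^2)\ge\frac\gamma2\|u-u^\star\|^2$. Finally, $\langle u-u^\star,(H-\lambda_1)(u-u^\star)\rangle=\lambda-\lambda_1$ gives
\[
\|\nabla(u-u^\star)\|^2\le\lambda-\lambda_1+2M\|u-u^\star\|^2 .\qedhere
\]
\end{proof}

\subsection{Convergence to the ground state}

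\begin{proof}[Proof of Theorem~\ref{th:flow}]
Let $e(t)=\frac12(\lambda(u_t)-\lambda_1)$, and let $L$ be as in Proposition~\ref{prop:variance}. By \eqref{eq:dissipation}, $e'=-(L')^2$. The function $u_t$ is positive and $\lambda(u_t)\le E$. Lemma~\ref{lem:positive} and Proposition~\ref{prop:variance} therefore give
\[
t\,e(t)\le\int_0^te(s)\,ds\le C\int_0^t\|r(u_s)\|^2ds\le C\delta^2t+CB\,L(t)^2 .
\]
Since $L(0)^2=T_0$ and $e(0)\le C$, Lemma~\ref{lem:ode} yields the stated bound for $e(t)$. The second part of Lemma~\ref{lem:positive} transfers it to $\Err(u_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:coulomb}]
Propositions~\ref{prop:existence} and~\ref{prop:variance} were proved in the setting of Section~\ref{sec:common}. They apply with the values \eqref{eq:coulombconstants}, as soon as $F$ is large enough for $\delta\le1/8$.

The energy decreases to a limit $\lambda_\infty$. For $s\le t$ we have $L(t)\le L(s)+(t\int_s^\infty D)^{1/2}$, so $L(t)^2=o(t)$. By the spectral theorem, $\operatorname{dist}(\lambda(u_t),\operatorname{spec}H_\Pi)\le\|r(u_t)\|$. Hence
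\[
\operatorname{dist}(\lambda_\infty,\operatorname{spec}H_\Pi)^2\le\limsup_{t\to\infty}\frac1t\int_0^t\|r(u_s)\|^2ds\le C\delta^2 .
\]
The spectrum is discrete, so this proves (i). If $E<\lambda_2$, inequality \eqref{eq:temple} for $H_\Pi$ gives $\|r(u_t)\|^2\ge(\lambda_2-E)(\lambda(u_t)-\lambda_1)$. Statement (ii) then follows from Proposition~\ref{prop:variance} and Lemma~\ref{lem:ode}, as in the preceding proof.
\end{proof}

\section{Proof of the finite-width results}\label{sec:sgd}

\subsection{Convergence of stochastic gradient descent}

We do not compare the finite network with its mean-field limit, since the usual Gr\"onwall estimate would cost a factor exponential in $T$. We apply the volume argument directly in $\Theta^m$.

\begin{proof}[Proof of Theorem~\ref{th:sgd}]
Constants depend only on $M$, and $m/(\kappa^4T)$ is assumed large enough. In particular, $\kappa^4$, $n$ and $T$ are at most $m$, and $K\le m/h$. Let $\mu^l$ be the empirical measure of $\bt^l$. We write
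\[
A_l=A(\mu^l),\qquad J_l=J(\bt^l),\qquad D_l=m|\nabla J(\bt^l)|^2,\qquad\hat J_l=\hat J(\,\cdot\,;x_l,x'_l).
\]
Let $\J_*=\min\J=-\frac14(\Lambda-\lambda_1)^2\ge-C$.

\medskip\noindent\emph{Step 1: the initial state.}
Since $y$ is uniform under $g$, the mean $\bar u$ of $\Phi(\theta;x)$ does not depend on $x$. Jensen's inequality and the bound $\varphi_{w,y}\le e^{-1}$ give $e^{-4}\log2\le\bar u\le1$. As $W-\Lambda\le-1$, we get $\J(\bar u)\le-\bar u^2/4\le-3j_0$, for a universal $j_0>0$.

By independence and Lemma~\ref{lem:bounds}, $\mathbb E\|u_{\bt^0}-\bar u\|_{H^1}^2\le C\kappa^2/m\le Cm^{-1/2}$. The functional $\J$ is $C$-Lipschitz on the ball of radius $2$ in $H^1$. Moreover, $A_0^2$ has mean $2n+1$ and variance $2(2n+1)/m$. By Chebyshev's inequality, with probability at least $1-Cm^{-1/2}$,
\begin{equation}\label{eq:init}
J_0\le-2j_0,\qquad A_0\le2n .
\end{equation}

\noindent\emph{Step 2: sampling and discretization errors.}
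Consider the region of $\Theta^m$ where the empirical measure satisfies $A\le\sqrt m$. By Lemma~\ref{lem:bounds}, the quantities $u_{\bt}(x)$ and $\nabla u_{\bt}(x)$ are at most $C\kappa(1+A)$. Their first and second derivatives in $\bt$ are at most $C\kappa^3(1+A)/\sqrt m$, because the second derivative is block diagonal. All of these are $O(m^{3/4})$ in the region, and $\hat J$ is a polynomial of degree four in $u_{\bt}(x)$, $u_{\bt}(x')$ and $\nabla u_{\bt}(x)$. Hence
\begin{equation}\label{eq:crude}
|\nabla\hat J|+|\nabla^2\hat J|\le Cm^3,\qquad|\Delta\hat J|\le Cm^4 .
\end{equation}
For the last bound, note that $\hat J$ depends on $y_i$ only through the numbers $k_j\cdot y_i$, so its Hessian has rank at most $(3n+1)m\le4m^2$. The same bounds hold for $J=\mathbb E\hat J$.

Let $\tau$ be the minimum of $K$ and the first $l$ such that $A_l\ge\sqrt m/2$. For $l<\tau$, the step has length at most $Chm^4$ and stays in the region. Taylor's formula gives, with all derivatives evaluated at $\bt^l$,
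\begin{align*}
J_{l+1}-J_l&=-hm\,\nabla J\cdot\nabla\hat J_l+O(h^2m^{11}),\\
\bt^{l+1}-\bt^l&=-hm\,\nabla\hat J_l,\\
\tfrac1m\log\det\bigl(I-hm\nabla^2\hat J_l\bigr)&=-h\,\Delta\hat J_l+O(h^2m^7).
\end{align*}
Replacing $\hat J_l$ by $J$ on the right sides produces martingale increments of size $O(hm^7)$. Stopped at $\tau$, these three martingales have variance at most $CKh^2m^{14}\le Cm^{-3}$. By Doob's inequality, they all stay below $1/m$ in norm with probability at least $1-C/m$. The remainders add up to at most $Chm^{12}\le1/m$. On this event, for all $l\le\tau$,
\begin{gather}
\Bigl|J_l-J_0+h\sum_{j<l}D_j\Bigr|\le\frac2m,\qquad A_l\le A_0+1+h\sum_{j<l}\sqrt{D_j},\label{eq:discrete}\\
-h\sum_{j<l}\Delta J(\bt^j)\le1+\frac1m\log\det\nabla\Psi_l(\bt^0),\label{eq:jac}
\end{gather}
where $\Psi_l$ is the map $\bt^0\mapsto\bt^l$ for the given sample points.

Assume also \eqref{eq:init}. Since $J_l\ge-C$, \eqref{eq:discrete} gives $h\sum_{j<l}D_j\le C$. It follows that $A_l\le3n+C\sqrt T<\sqrt m/2$ for all $l\le\tau$. Therefore $\tau=K$, and $J_l\le-j_0$ for all $l\le K$.

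\medskip\noindent\emph{Step 3: upper bound on the expansion.}
Condition on the sample points, which are independent of $\bt^0$. Lift the variables $y_i$ to $\R^d$. On the convex set $\{A<\sqrt m/2\}$, one step of \eqref{eq:sgd} is the identity minus a map that is periodic in the $y_i$ and has Lipschitz constant at most $Chm^4<1$. The step is therefore injective on this set, also after passing to the quotient, and it has positive Jacobian. So $\Psi_l$ is injective on the open set $\{\tau\ge l\}$, and a change of variables gives
\[
\mathbb E\Bigl[\mathbf 1_{\{\tau\ge l\}}\,\frac{g^{\otimes m}(\bt^l)}{g^{\otimes m}(\bt^0)}\,\det\nabla\Psi_l(\bt^0)\Bigr]\le1 .
\]
By Markov's inequality, the variable in brackets is at most $e^m$ for all $l\le K$, except on an event of probability at most $Ke^{-m}\le C/m$. The ratio of densities equals $\exp(\frac m2(A_0^2-A_l^2))$. Together with \eqref{eq:jac}, this gives
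\begin{equation}\label{eq:upperdiscrete}
-h\sum_{j<l}\Delta J(\bt^j)\le2+\frac12A_l^2\qquad\text{for all }l\le K .
\end{equation}
The rest of the proof is deterministic, on the intersection of the three events above.

\medskip\noindent\emph{Step 4: a gradient inequality.}
Fix $l\le K$. Write $u=u_{\bt^l}=\rho v$, with $\rho=\|u\|$, and set
\[
\lambda=\lambda(v),\qquad\xi=\Lambda-\rho^2,\qquad G_l=(H-\xi)u .
\]
Thus $G_l$ is the $L^2$ gradient of $\J$ at $u$. From $\frac12\rho^2(\lambda-\Lambda)+\frac14\rho^4\le-j_0$ and $\lambda\ge-M$, we get $\lambda<\Lambda$ and $1/C\le\rho\le C$. Direct computation gives
\begin{align*}
\|G_l\|^2&=\rho^2\bigl(\|r(v)\|^2+(\lambda-\xi)^2\bigr),\\
4(J_l-\J_*)&=(\lambda-\xi)^2+(\lambda-\lambda_1)(2\Lambda-\lambda-\lambda_1).
\end{align*}
The last factor lies between $1$ and $C$. Since $v>0$, Lemma~\ref{lem:positive} with $E=\Lambda$ yields
\begin{equation}\label{eq:pl}
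J_l-\J_*\le C\|G_l\|^2,\qquad\Err(v)\le C(J_l-\J_*).
\end{equation}

\noindent\emph{Step 5: lower bound on the expansion.}
Let $V(\theta)=\langle G_l,\Phi(\theta;\cdot)\rangle$. Then $m\nabla_{\theta_i}J(\bt^l)=\nabla V(\theta_i^l)$, so $D_l=\int|\nabla V|^2d\mu^l$. Differentiating once more,
\[
\Delta J(\bt^l)=\int\Delta V\,d\mu^l+\frac1m\int\sum_\nu\J''(u)[\partial_\nu\Phi,\partial_\nu\Phi]\,d\mu^l,
\]
where $\nu$ runs over the coordinates of $\Theta$. We have
\[
\J''(u)[f,f]=\langle f,(H-\xi)f\rangle+2\langle u,f\rangle^2\le C\|f\|_{H^1}^2 .
\]
By Lemma~\ref{lem:bounds}, the second term in $\Delta J$ is thus at most $C\kappa^4(1+A_l^2)/m\le C(1+A_l^2)/T$. It is the only term without a counterpart at infinite width.

For the first term we use \eqref{eq:divergence}. Since $\|(1-\Delta)u\|\le\|G_l\|+C$,
\[
\langle G_l,(H-R-\xi)u\rangle=\|G_l\|^2-\langle G_l,Ru\rangle\ge\tfrac12\|G_l\|^2-C\delta^2 .
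\]
Altogether,
\begin{equation}\label{eq:lowerdiscrete}
-\Delta J(\bt^l)\ge\frac12\|G_l\|^2-C\delta^2-CB(n+A_l)\sqrt{D_l}-\frac{C(1+A_l^2)}T .
\end{equation}

\noindent\emph{Step 6: conclusion.}
Let $\bar D(t)=D_j$ for $t\in[jh,(j+1)h)$, and define on $[0,T]$
\[
L(t)=3n+\int_0^t\sqrt{\bar D},\qquad e(t)=J_0-\J_*-\int_0^t\bar D .
\]
By \eqref{eq:init} and \eqref{eq:discrete}, we have $0\le e(0)\le C$, $A_l\le L(lh)$ and $|e(lh)-(J_l-\J_*)|\le2/m$. Sum \eqref{eq:lowerdiscrete}, and use \eqref{eq:upperdiscrete} together with $h\sum_{j<l}L(jh)\sqrt{D_j}\le\frac12L(lh)^2$. For $t=lh\le T$, this gives
\[
h\sum_{j<l}\|G_j\|^2\le CB\,L(t)^2+C\delta^2t .
\]
Since $e$ is nonincreasing, \eqref{eq:pl} now implies
\[
t\,e(t)\le CB\,L(t)^2+C(\delta^2+1/m)\,t .
\]
This extends to all $t\in[0,T]$, because $te(t)\le lh\,e(lh)+he(0)$ on $[lh,(l+1)h]$ and $L\ge1$. Lemma~\ref{lem:ode} yields
\[
J_K-\J_*\le C\bigl(\delta^2+1/m+(n^2/T)^{1/(CB)}\bigr).
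\]
The term $1/m\le n^2/T$ is absorbed by the last one. The second inequality in \eqref{eq:pl} concludes the proof.
\end{proof}

\subsection{Barron potentials}\label{sec:barronproof}

\begin{proof}[Proof of Corollary~\ref{cor:barron}]
We combine the sampling argument of Maurey and Barron \cite{Barron} with \eqref{eq:lsi}. For $F\ge1$, let $W_F$ be the part of the cosine series of $W$ with $\pi|\nu|_1\le F$. Then $|W-W_F|\le MF^{-s}$.

Let $M'\le M$ be the sum of the $|\hat W(\nu)|$ over these indices. If $M'=0$, take $W_0=0$ and all $k_j=0$. Otherwise, draw $\nu$ with probability $|\hat W(\nu)|/M'$ and independent uniform signs $\varepsilon_i$. Set $k=\pi(\varepsilon_i\nu_i)_i$ and $c=M'\operatorname{sign}\hat W(\nu)$. The product formula for cosines gives $W_F(x)=\mathbb E[c\cos(k\cdot x)]$. The input layer consists of the frequencies of $n$ independent copies $(k_j,c^{(j)})$ of $(k,c)$, and we put
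\[
W_0(x)=\frac1n\sum_{j=1}^nc^{(j)}\cos(k_j\cdot x),\qquad R_0=W_F-W_0 .
\]
Then $\kappa\le F$, and we may take $B=M$.

Hoeffding's inequality gives $\mathbb P(|R_0(x)|>t)\le2e^{-nt^2/(2M^2)}$ for each $x$. Hence $\mathbb E\,e^{nR_0(x)^2/(4M^2)}\le3$. By Markov's inequality, $\int e^{nR_0^2/(4M^2)}\le6/\epsilon$ with probability at least $1-\epsilon/2$. On this event, \eqref{eq:lsi} gives
\[
\|R_0u\|^2\le\frac{4M^2\log(6/\epsilon)}n\,\|u\|_{H^1}^2 .
\]
So \eqref{eq:split} holds with $\delta=MF^{-s}+2M\sqrt{\log(6/\epsilon)/n}$, independently of $d$.

Choose $F=(C_1/\epsilon)^{1/s}$ and $n=\lceil C_1\epsilon^{-2}\rceil$, with $C_1=C_1(M)$ so large that $\delta\le1/8$ and that the term $C\delta^2$ in Theorem~\ref{th:sgd} is at most $\epsilon/2$. With the constant $C$ of that theorem, take
\[
T=\bigl\lceil n^2(2C/\epsilon)^{CM}\bigr\rceil,\qquad m=\bigl\lceil CF^4T+(2C/\epsilon)^2\bigr\rceil .
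\]
Theorem~\ref{th:sgd} gives $\Err\le\epsilon$, with conditional failure probability at most $\epsilon/2$. Since $\epsilon\le1/2$, the numbers $n$, $m$ and $K=Tm^{18}$ are bounded by a power of $1/\epsilon$ that depends only on $M$ and $s$.
\end{proof}

\subsection{Comparison with fixed features}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
This is the orthogonality argument of \cite{Barron}, applied to ground states. The ground state for $W_S$ is $u_S(x)=\prod_{i\in S}f(x_i)$, where $f>0$ is the normalized ground state of $-\partial^2-p^{-1}\cos(\pi\,\cdot)$ on the circle. The corresponding eigenvalue is negative, because the constant function has zero energy and is not an eigenfunction. Integrating the equation for $f$ then shows that $\omega_p:=\sqrt2\int f\cos(\pi\,\cdot)>0$.

The functions $\phi_S=\prod_{i\in S}\sqrt2\cos(\pi x_i)$, with $|S|=p$, are orthonormal. The orthogonal projection of $u_S$ onto their span is $\omega_p^p\phi_S$. Take $\epsilon_p=\omega_p^p/2$. Given a subspace as in the statement, let $\mathcal V$ be its projection onto that span. Then $\mathcal V$ is within $1/2$ of each $\phi_S$. If $P_{\mathcal V}$ denotes the orthogonal projection onto $\mathcal V$, we conclude that
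\[
\dim\mathcal V=\sum_S\|P_{\mathcal V}\phi_S\|^2\ge\frac34\binom dp .\qedhere
\]
\end{proof}

\section{Conclusion and perspectives}

For the neurons \eqref{eq:neuron}, the constrained flow of \cite{DE} reaches the ground state from every admissible initial law, up to the error $\delta^2$ set by the input layer. Stochastic gradient descent does the same at polynomial width and in polynomially many steps. On Barron balls, none of these bounds depends on the dimension.

The results have limits. They rely on Lemma~\ref{lem:identity}, and they do not settle convergence for the hat ridge neurons of \cite{DE}. The finite-width scheme uses a quartic term, whereas the experiments of \cite{DE} rescale the output layer. With a fixed input layer, exact convergence is proved only for trigonometric polynomials. The constants and exponents deteriorate quickly with $M$, so the bounds are not meant as practical settings, and they are not polynomial in $d$ for potentials whose size grows like $d$. For fermions, selection of the ground state requires an initial energy below $\lambda_2$, and we make no claim about the cost of antisymmetrization.

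The volume argument needs only smoothness bounds, a reference measure on the parameters and an identity of the form \eqref{eq:identity}. It would be interesting to find such an identity for determinantal neurons, which can be evaluated in polynomial time, and on the whole space $\R^{3N}$.

\end{document}
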